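\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{assume}{Assumption}
\numberwithin{equation}{section}

\title[Best Fit Gaussians \& Small Noise]{Best Fit Gaussians over Hilbert Spaces in the Small Noise Limit of Underdetermined Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
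The Gaussian closest in relative entropy to a measure on a function space is used to estimate its mean and variance, and to speed up sampling. We study this Gaussian when the target is the posterior for finitely many nonlinear observations and the noise level $\eps$ tends to zero. For priors of Mat\'ern type on a torus, and smooth forward maps whose Hessians have an order zero symbol, every limit point of the best fits is carried by those solutions of the observation equation that minimize an explicit curvature integral. The prior mean plays no role in this selection. For integral observations of a periodic path, with bounded and uniformly continuous second derivatives, we find the leading term of the minimal relative entropy without any compactness assumption. When its coefficient is positive, the overlap of the best fit with the posterior is exponentially small in a power of $1/\eps$. Two problems with a Brownian bridge prior are then solved. For a quartic observation, the best fit converges to the point mass at zero, whatever the positive datum. For a one dimensional groundwater problem, its mean develops a spike of width of order $\eps^{1/3}$ with an explicit profile, although the posterior converges for almost every datum.
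\end{abstract}

\maketitle

\section{Introduction}

A non-Gaussian measure $\mu$ on a Hilbert space $\calH$ can be summarized by a Gaussian $\nu$ that minimizes the relative entropy
\begin{equation}
\calR(\nu\|\mu)=\E^\nu\Big[\log\frac{d\nu}{d\mu}\Big].
\end{equation}
Pinski, Simpson, Stuart and Weber proved that such a best fit exists, \cite{PSSW1}, and proposed computing it by the Robbins-Monro algorithm, \cite{PSSW2}. Simpson and Watkins, \cite{SW}, proved that this algorithm converges in $\calH$ when the covariance is held fixed and a convexity condition holds. See \cite{SFH,PJC} for recent algorithmic results in finite dimensions.

Two hopes motivate the computation in \cite{SW}. One is that the mean and variance of $\nu$ resemble those of $\mu$. The other is that $\nu$ is a good proposal for sampling. Both matter most when the noise or the temperature is small, because the reference measure is then a poor guide to $\mu$. This regime has been analyzed for targets that concentrate at isolated nondegenerate points, \cite{LSW1,KR}, for transition paths, \cite{LSW2}, and for small noise diffusions, \cite{SS}.

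These results leave out a basic situation, which includes the inverse problem of \cite{PSSW2}. When a function is inferred from finitely many numbers, the posterior concentrates on a manifold of finite codimension, and this manifold is usually curved. It is known that the Laplace approximation need not converge for underdetermined problems, \cite{SSW}. We are not aware of a description of the best fit in this setting, and the purpose of this paper is to give one.

\subsection{Underdetermined Problems}

Let $\mu_0=N(m_0,C_0)$, let $G$ be a forward map with values in $\R^k$, and fix $y\in\R^k$. The posterior is
\begin{equation}\label{e:post}
\frac{d\mu_\eps}{d\mu_0}(u)=\frac1{Z_\eps}\exp\Big\{-\frac{|G(u)-y|^2}{2\eps^2}\Big\}.
\end{equation}
Write $\calR_\eps$ for the minimum of $\calR(\nu\|\mu_\eps)$ over \emph{all} Gaussians, and call a minimizer a \emph{best fit}. Lower bounds on $\calR_\eps$ therefore apply to every parameterization of the covariance.

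For almost every datum, $\mu_\eps$ converges to the prior conditioned on the solution set $\calM=\{G=y\}$ (Lemma \ref{l:post}). A Gaussian cannot bend. To stay close to $\calM$ it must give up variance in each direction in which $\calM$ is curved. If the eigenvalues of $C_0$ decay like $j^{-1/p}$, about $\eps^{-p}$ directions are affected. Moving the mean along $\calM$ by a fixed Cameron-Martin distance costs only $O(1)$. The best fit should therefore go where $G$ is least curved, whether or not the posterior has mass there.

\subsection{Selection by Curvature}

Let $C_0$ behave like $(-\Delta)^{-s}$ on the torus $\T^n$, and put $p=n/(2s)<1$. Suppose that $G$ is smooth, that $y$ is an attained regular value, and that $G''(u)$ has an order zero symbol $b_u(x,\omega)\in\R^k$. The precise conditions are Assumptions \ref{a:prior}--\ref{a:symbol}. Define
\begin{equation}\label{e:W}
W(u)=\kappa\int_{\mathbb S^{n-1}}\int_{\T^n}|b_u(x,\omega)|^p\,dx\,d\omega,\qquad W_\star=\inf_{\calM}W,
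\end{equation}
where $d\omega$ is the uniform probability measure and $\kappa$ is given in \eqref{e:kappa}. Our results are the following.
\begin{itemize}
\item Every limit point of the best fits is carried by the minimizers of $W$ on $\calM$ (Theorem \ref{t:select}). In the groundwater problem of \cite{PSSW2} there is no minimizer, so no sequence of best fits converges in the space of continuous functions.
\item Let $n=1$ and $G(u)=\int g(x,u(x))\,dx$, with $\partial_v^2g$ bounded and uniformly continuous. Then $\eps^p\calR_\eps\to W_\star$, and samples from the best fit asymptotically minimize $W$ (Theorem \ref{t:global}). No convexity or compactness is assumed. If $W_\star>0$, resampling from the best fit needs $\exp(c\eps^{-p})$ proposals, while $O(\eps^{-k})$ proposals from the prior suffice (Corollary \ref{c:overlap}).
\item With a Brownian bridge prior, we determine the behavior of the best fit for a quartic and for an exponential observation (Theorems \ref{t:quartic} and \ref{t:spike}). In the first case it forgets the datum. In the second, its mean blows up.
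\end{itemize}

That variational approximations tend to underestimate variance, \cite{BKM}, and to prefer flat regions, \cite{HvC,HS}, are familiar heuristics. Our proofs use the variance bounds of Wiener chaos, \cite{HP}, the matrix Dyson equation of free probability, \cite{HRS,MS}, the moment method behind Szeg\H{o} type theorems, \cite{Wid}, and the completion of the square from the theory of phase transitions, \cite{Mod}.

\subsection{Outline}

Section \ref{s:reduction} reduces the minimization, on an abstract Hilbert space, to a problem involving only the Hessian of $G$. Section \ref{s:select} solves that problem asymptotically on the torus and proves the selection theorems. Section \ref{s:examples} contains the examples, and Section \ref{s:disc} discusses what remains open.

\section{Reduction to a Quadratic Problem}\label{s:reduction}

Throughout, $K$ denotes a constant that may change from line to line, and limits are taken as $\eps\to0$. The Cameron-Martin space of $\mu_0$ is $\calH^1$. For a $k$-tuple $B=(B_l)$ of bounded self-adjoint operators on $\calH$, we put $\norm B^2=\sum_l\norm{B_l}^2$.

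\begin{assume}\label{a:prior}
$X$ is a separable Banach space continuously embedded in $\calH$, and $\mu_0$ is a Gaussian measure on $X$ with full support. Its covariance $C_0$ is injective on $\calH$, with eigenvalues $\lambda_j\le Kj^{-1/p}$ for some $p\in(0,1)$.
\end{assume}

\begin{assume}\label{a:G}
$G:X\to\R^k$ is $C^2$. Each $G_l'(u)$ is given by an element of $\calH$, and each $G_l''(u)$ by a bounded operator on $\calH$. The map $u\mapsto G''(u)$ is continuous in operator norm, with $\norm{G''(u)}\le Ke^{K\norm u_X}$. The set $\calM$ is nonempty, and $G'(u)$ is onto for each $u\in\calM$.
\end{assume}

We refer to \cite{Bog} for standard facts on Gaussian measures. By the Feldman-H\'ajek theorem, a Gaussian of finite relative entropy has the form $\nu=N(m,C)$, where $m-m_0\in\calH^1$ and $C=C_0^{1/2}SC_0^{1/2}$. Here $S$ is positive and invertible, and $S-I$ is Hilbert-Schmidt. We call $S$ the \emph{relative covariance}. Then $\calR(\nu\|\mu_\eps)=J_\eps(\nu)+\log Z_\eps$, where
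\begin{equation}\label{e:J}
\begin{gathered}
J_\eps(\nu)=\tfrac12\norm{m-m_0}_{\calH^1}^2+D(S)+\frac{\E^\nu|G-y|^2}{2\eps^2},\\
D(S)=\tfrac12\tr(S-I-\log S).
\end{gathered}
\end{equation}
The first two terms of $J_\eps$ add up to $\calR(\nu\|\mu_0)$. We write $S\wedge I$ for $\min(S,1)$ in the functional calculus. The quadratic problem is
\begin{equation}\label{e:Psi}
\Psi_\eps(B)=\inf_{0<S\le I}\Big\{D(S)+\frac{Q(B,S)}{4\eps^2}\Big\},\qquad Q(B,S)=\sum_l\tr(CB_lCB_l).
\end{equation}

Call a closed set $\calK\subset X$ \emph{regular} if $G''$ is bounded on $\calK$, and if
\[
\varpi(h)=\sup_{u\in\calK}\norm{G''(u+h)-G''(u)}
\]
is at most $Ke^{K\norm h_X}$ and tends to zero as $h\to0$ in $X$. Compact sets are regular.

\begin{thm}\label{t:upper}
Under Assumptions \ref{a:prior} and \ref{a:G}, for each $u\in\calM$ there are Gaussians $\nu_\eps$, converging weakly on $X$ to $\delta_u$, such that
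\[
J_\eps(\nu_\eps)\le\Psi_\eps(G''(u))+o(\eps^{-p}).
\]
\end{thm}

\begin{thm}\label{t:lower}
Under Assumptions \ref{a:prior} and \ref{a:G}, let $\calK$ be regular. Let $\nu_\eps$ be any Gaussians with $\calR(\nu_\eps\|\mu_0)=O(\eps^{-p})$, and let $S_\eps$ be their relative covariances. Then
\[
D(S_\eps\wedge I)+\frac{\E^{\nu_\eps}|G-y|^2}{2\eps^2}\ge\E^{\nu_\eps}\big[1_\calK(u)\Psi_\eps(G''(u))\big]-o(\eps^{-p}).
\]
\end{thm}

The expectation in Theorem \ref{t:lower} stands outside $\Psi_\eps$. Thus a Gaussian gains nothing by averaging Hessians of opposite signs, and this is why no convexity is needed.

We begin with three preliminary facts. The first shows that $\calR(\nu\|\mu_\eps)$ and $J_\eps(\nu)$ differ by $O(\log\eps^{-1})$, which is negligible everywhere below.

\begin{lem}\label{l:post}
Under Assumptions \ref{a:prior} and \ref{a:G}, $\eps^k/K\le Z_\eps\le1$ for small $\eps$. Also, for almost every $y$ with respect to the law of $G$ under $\mu_0$, the measures $\mu_\eps$ converge weakly on $X$ to $\mu_0(\,\cdot\mid G=y)$.
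\end{lem}

\begin{proof}
Take $u_0\in\calM$. Since $\calH^1$ is dense in $X$, it has a $k$ dimensional subspace $E$ on which $G'(u_0)$ is bijective. Under $\mu_0$, $u$ is the sum of a nondegenerate Gaussian in $E$ and an independent remainder $u^\perp$. By full support and the implicit function theorem, with positive probability $u^\perp+E$ meets $\calM$. For such $u^\perp$, the conditional probability that $|G-y|\le\eps$ is at least a positive multiple of $\eps^k$. Fatou's lemma gives the lower bound on $Z_\eps$.

For bounded continuous $f$, $\E^{\mu_\eps}f$ is a mixture of averages of $z\mapsto\E^{\mu_0}[f\mid G=z]$ over balls centered at $y$. If $y$ is in the support of the law of $G$, the weight of radii above any fixed $\delta>0$ tends to zero. Apply the Lebesgue-Besicovitch theorem to a countable convergence determining family of $f$.
\end{proof}

\begin{lem}\label{l:small}
Let $\zeta_\eps\sim N(0,C_\eps)$, with $C_\eps\le\Lambda C_0$ for a fixed $\Lambda$ and $\tr C_\eps\to0$. Then $\zeta_\eps\to0$ in probability in $X$, and $\sup_\eps\E e^{t\norm{\zeta_\eps}_X}<\infty$ for all $t$.
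\end{lem}

\begin{proof}
By Anderson's inequality, $N(0,C_\eps)$ gives each symmetric convex Borel set at least as much mass as $N(0,\Lambda C_0)$ does. Applied to balls, this and Fernique's theorem give the moments. Applied to compact sets, it gives tightness in $X$. The only possible limit is $\delta_0$, since $\zeta_\eps\to0$ in $\calH$.
\end{proof}

\begin{lem}\label{l:chaos}
For a Gaussian on $X$ with covariance $C=C_0^{1/2}SC_0^{1/2}$, where $S\ge0$ may be degenerate,
\[
\tfrac12Q(\E G'',S)\le\E|G-\E G|^2\le\sum_l\inner{C\,\E G_l'}{\E G_l'}+\tfrac12\E\, Q(G'',S).
\]
\end{lem}

\begin{proof}
Let $v_r$ be the squared norm of the $r$th Wiener chaos component of $G$. The variance is $\sum_{r\ge1}v_r$. The first term on the right is $v_1$, the left side is $v_2$, and $\E\,Q(G'',S)=\sum_rr(r-1)v_r$.
\end{proof}

\subsection{The Quadratic Problem}

The quantity $Q(B,S)$ is increasing in $S\ge0$. Its square root is a seminorm in $B$, and $Q(B,S)\le\norm B^2\tr C^2$. We use two ways of reducing a covariance.

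The first is \emph{conditioning}. Given an orthogonal projection $\Pi$, let $S'$ be the inverse of the compression of $S^{-1}$ to $\ker\Pi$. Then $S'\oplus0$ is the relative covariance after conditioning on $\Pi C_0^{-1/2}(u-m)$, and
\begin{equation}\label{e:short}
S'\oplus0\le S,\qquad D(S'\wedge I)\le D(S\wedge I).
\end{equation}
The second inequality holds because compression can only lower the positive eigenvalues of $S^{-1}-I$.

The second is \emph{squeezing}. For $0\le S\le I$ and a trace class $P\ge0$, put $S^P=S(I+PS)^{-1}$. This equals $(S^{-1}+P)^{-1}$ when $S$ is invertible. Hence $S^P$ is increasing in $S$, and
\begin{equation}\label{e:squeeze}
S^P\le S,\qquad S^P\le(I+P)^{-1},\qquad D(S^P)\le D(S)+\tfrac12\log\det(I+P).
\end{equation}
For the last bound, note that $2D(S^P)-2D(S)=\tr(S^P-S)+\log\det(I+P^{1/2}SP^{1/2})$. Assumption \ref{a:prior} gives, for $\delta>0$,
\begin{equation}\label{e:cost}
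\log\det(I+\delta C_0/\eps)\le K(\delta/\eps)^p.
\end{equation}
If $P\ge\delta C_0/\eps$, it also shows that $C=C_0^{1/2}S^PC_0^{1/2}$ satisfies
\begin{equation}\label{e:size}
\norm C\le\eps/\delta,\qquad\tr C\le K(\eps/\delta)^{1-p},\qquad\tr C^2\le K(\eps/\delta)^{2-p}.
\end{equation}
Taking $S=I$ and $P=\norm BC_0/\eps$, we find
\begin{equation}\label{e:apriori}
\Psi_\eps(B)\le K\norm B^p\eps^{-p}.
\end{equation}

\begin{lem}\label{l:stable}
Let $0<\theta\le1$ and $\norm{B-B'}\le\theta$. Let $\Pi$ be an orthogonal projection of rank at most $\theta\eps^{-p}$, and let $0<S'\le I$ act on $\ker\Pi$. Then
\[
\Psi_\eps(B)\le(1+\theta)\Big[D(S')+\frac{Q(B',S'\oplus0)}{4\eps^2}\Big]+K(1+\norm B^2)\theta^{p/3}\eps^{-p}.
\]
In particular, the functions $\eps^p\Psi_\eps$ are uniformly equicontinuous on bounded sets.
\end{lem}

\begin{proof}
Take $P=\delta C_0/\eps$, $T_1=S'\oplus I$ and $T_2=S'\oplus0$. Let $C_i=C_0^{1/2}T_i^PC_0^{1/2}$. Since
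\[
T_1^P-T_2^P=(I+T_1P)^{-1}\Pi(I+PT_2)^{-1},
\]
the nonnegative operator $C_1-C_2$ has rank at most $\theta\eps^{-p}$. By \eqref{e:size},
\[
Q(B,T_1^P)-Q(B,T_2^P)=\sum_l\tr\big((C_1-C_2)B_l(C_1+C_2)B_l\big)\le2\theta\delta^{-2}\norm B^2\eps^{2-p}.
\]
The seminorm property gives
\[
Q(B,T_2^P)\le(1+\theta)Q(B',T_2)+(1+\theta^{-1})\theta^2K(\eps/\delta)^{2-p}.
\]
Finally, $D(T_1^P)\le D(S')+K\delta^p\eps^{-p}$. Use $T_1^P$ in \eqref{e:Psi}, with $\delta=\theta^{1/3}$. The last claim follows from the case $\Pi=0$ and \eqref{e:apriori}.
\end{proof}

In finite dimensions the quadratic problem can be solved exactly. Let $\mathcal T$ be the tree of finite words in $k$ letters, rooted at the empty word. Let $\mathsf s_l$ be the operator on $\ell^2(\mathcal T)$ that prepends the letter $l$, plus its adjoint. At the root, each $\mathsf s_l$ has the semicircle law on $[-2,2]$, and we write $\mathsf s$ for a random variable with this law. For an operator on $\mathbb C^d\otimes\ell^2(\mathcal T)$, let $\tau$ be the trace of its $d\times d$ block at the root. Equation \eqref{e:dyson} and its uniqueness are from \cite{HRS}, and a closely related determinant formula is in \cite{MS}.

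\begin{lem}\label{l:free}
For real symmetric $d\times d$ matrices $A_1,\dots,A_k$, put $\mathbf A=\sum_lA_l\otimes\mathsf s_l$. Then
\[
\Psi(A):=\min_{S>0}\Big\{D(S)+\tfrac14\sum_l\tr(SA_lSA_l)\Big\}=\tfrac14\tau\log(I+\mathbf A^2),
\]
and the minimizer satisfies $S\le I$.
\end{lem}

\begin{proof}
The function is coercive on positive matrices. Its critical points solve
\begin{equation}\label{e:dyson}
S^{-1}=I+\sum_lA_lSA_l,
\end{equation}
so they satisfy $S\le I$. Given two positive solutions, let $t\ge1$ be minimal with $S_1\le tS_2$ and $S_2\le tS_1$. If $t>1$, then \eqref{e:dyson} gives $S_1^{-1}<tS_2^{-1}$ and $S_2^{-1}<tS_1^{-1}$, contradicting minimality. So the solution is unique.

Let $S_t$ be the root block of $(I+it\mathbf A)^{-1}$. Odd functions of $\mathbf A$ have zero root block, so $S_t$ is also the root block of $(I+t^2\mathbf A^2)^{-1}$, and is positive. Removing the root leaves $k$ copies of $\mathcal T$. The Schur complement formula therefore shows that $S_t$ solves \eqref{e:dyson} for the tuple $tA$. Hence
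\[
\frac d{dt}\Psi(tA)=\frac t2\sum_l\tr(S_tA_lS_tA_l)=\frac{\tr(I-S_t)}{2t}=\frac d{dt}\,\tfrac14\tau\log(I+t^2\mathbf A^2).
\]
Integrate from $0$ to $1$.
\end{proof}

For $d=1$ and $b\in\R^k$, the lemma gives $\Psi(b)=F(|b|)$, where
\begin{equation}\label{e:F}
F(a)=\min_{\sigma>0}\big\{\tfrac12(\sigma-1-\log\sigma)+\tfrac14a^2\sigma^2\big\}=\tfrac14\E\log(1+a^2\mathsf s^2).
\end{equation}
If $k=1$ and $a_j$ are the eigenvalues of $\eps^{-1}C_0^{1/2}BC_0^{1/2}$, then
\begin{equation}\label{e:sumF}
\Psi_\eps(B)=\sum_jF(|a_j|).
\end{equation}
Indeed, an $S$ that is diagonal in the eigenbasis attains the sum. For the lower bound, apply \eqref{e:short} with $\ker\Pi$ spanned by finitely many eigenvectors, and then Lemma \ref{l:free}.

\subsection{Proof of the Reduction}

\begin{proof}[Proof of Theorem \ref{t:upper}]
There are four steps.
\begin{enumerate}[\upshape 1.]
\item By full support and the implicit function theorem, $\calM\cap(m_0+\calH^1)$ is dense in $\calM$. By equicontinuity and a diagonal argument, it is enough to treat $u$ in this set, and to achieve an error $K\delta^p\eps^{-p}+o(\eps^{-p})$ for each fixed $\delta>0$.

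\item Put $B=G''(u)$, and let $S$ attain \eqref{e:Psi} to within $1$. Squeeze it with
\[
P=\delta C_0/\eps+\eps^{-2}\sum_lf_l\otimes f_l,\qquad f_l=C_0^{1/2}G_l'(u).
\]
This raises $D$ by at most $K\delta^p\eps^{-p}+O(\log\eps^{-1})$. The resulting covariance $C$ satisfies \eqref{e:size}, and $\inner{CG_l'(u)}{G_l'(u)}\le\eps^2$. Let $\zeta\sim N(0,C)$. Lemma \ref{l:small} applies to $\zeta$, and $(\E\norm\zeta^4)^{1/2}=O(\eps^{1-p})$.

\item Choose $h_1,\dots,h_k\in\calH^1$ with $G_l'(u)h_i=\delta_{li}$. For $a\in\R^k$, put $v=u+a\cdot h+\zeta$. By Taylor's formula,
\[
\E G(v)=y+a+O(|a|^2+\eps^{1-p}),\qquad|a|\le1.
\]
Brouwer's theorem gives $a=O(\eps^{1-p})$ with $\E G(v)=y$. Let $\nu_\eps$ be the law of this $v$. It converges to $\delta_u$, and the first term of \eqref{e:J} stays bounded.

\item We bound the variance by Lemma \ref{l:chaos}. Continuity of $G''$ and Lemma \ref{l:small} give
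\[
\E G'(v)-G'(u)=B(a\cdot h)+\E\int_0^1\big[G''(u+t(v-u))-B\big](v-u)\,dt=o(\eps^{(1-p)/2})
\]
in $\calH^k$. Since $\norm C\le\eps/\delta$, the gradient term in Lemma \ref{l:chaos} is at most $2k\eps^2+o(\eps^{2-p})$. Next, $\E\,Q(G''(v)-B,S^P)=o(\eps^{2-p})$ by \eqref{e:size}, while $Q(B,S^P)\le Q(B,S)=O(\eps^{2-p})$. Therefore
\[
\E|G(v)-y|^2\le\tfrac12Q(B,S)+o(\eps^{2-p}).
\]
Substitution in \eqref{e:J} finishes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We condition on enough directions to freeze the Hessian, but on too few to change $\Psi_\eps$. Fix $\theta\in(0,1)$.
\begin{enumerate}[\upshape 1.]
\item Since $D(S_\eps)=O(\eps^{-p})$, there is a $\Lambda$, independent of $\eps$, such that at most $\theta\eps^{-p}/2$ eigenvalues of $S_\eps$ exceed $\Lambda$. Let $\Pi$ project onto the span of their eigenvectors and of the first $r=\lfloor\theta\eps^{-p}/2\rfloor$ eigenvectors of $C_0$. Condition $u\sim\nu_\eps$ on the corresponding coordinates, and let $S'$ be as in \eqref{e:short}. Then $S'\le\Lambda I$. The conditional covariance is therefore at most $\Lambda C_0$, and its trace is at most $\Lambda\sum_{j>r}\lambda_j$, which tends to zero.

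\item Let $\bar B$ be the conditional expectation of $G''(u)$, and let $u'$ be a conditionally independent copy of $u$. Lemma \ref{l:small} applies to $u'-u$, so
\[
\E\big[1_\calK(u)\norm{\bar B-G''(u)}\big]\le\E\,\varpi(u'-u)\to0.
\]
Thus the event $\Omega=\{u\in\calK,\ \norm{\bar B-G''(u)}\le\theta\}$ differs from $\{u\in\calK\}$ by a set of vanishing probability.

\item Put $T=S'\wedge I$. By \eqref{e:short}, and by Lemma \ref{l:chaos} applied conditionally, the left side in the theorem is at least
\[
\E\Big[D(T)+\frac{Q(\bar B,T\oplus0)}{4\eps^2}\Big].
\]
The integrand is nonnegative. On $\Omega$, Lemma \ref{l:stable} and \eqref{e:apriori} bound it below by $\Psi_\eps(G''(u))-K\theta^{p/3}\eps^{-p}$, with $K$ independent of $\theta$. By \eqref{e:apriori}, replacing $\Omega$ by $\{u\in\calK\}$ costs $o(\eps^{-p})$. Let $\eps\to0$, and then $\theta\to0$.\qedhere
\end{enumerate}
\end{proof}

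\section{Selection by Curvature}\label{s:select}

Let $\T^n=\R^n/\mathbb Z^n$ and $e_\xi(x)=e^{2\pi i\xi\cdot x}$. We say that a bounded operator $B$ has \emph{symbol} $b$ if
\begin{equation}\label{e:symbol}
\norm{Be_\xi-b(\cdot,\xi/|\xi|)e_\xi}_{L^2}\to0\quad\text{as }|\xi|\to\infty.
\end{equation}
Here $b$ is a bounded real function on $\T^n\times\mathbb S^{n-1}$, and $\omega\mapsto b(\cdot,\omega)$ is continuous into $L^2$. Multiplication by a bounded real $w$ has symbol $w$, and compact operators have symbol zero. A self-adjoint classical pseudodifferential operator of order zero has its usual principal symbol.

\begin{assume}\label{a:symbol}
$\calH$ is $L^2(\T^n)$ or its mean zero subspace. We have $C_0e_\xi=\lambda(\xi)e_\xi$, with $\lambda(\xi)(2\pi|\xi|)^{2s}\to1$ as $|\xi|\to\infty$, and $p=n/(2s)$. For each $u\in X$, the tuple $G''(u)$ has a symbol $b_u$, with values in $\R^k$.
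\end{assume}

Define $W$ and $W_\star$ by \eqref{e:W}, with
\begin{equation}\label{e:kappa}
\kappa=\int_{\R^n}F\big((2\pi|\xi|)^{-2s}\big)\,d\xi=\frac{|\mathbb B^n|}{(2\pi)^n}\,\frac{\pi\,\E|\mathsf s|^p}{4\sin(\pi p/2)}.
\end{equation}
Here $\mathbb B^n$ is the unit ball, and we used $\int_0^\infty\log(1+\rho^{-2/p})\,d\rho=\pi/\sin(\pi p/2)$. Multiplying $C_0$ by a constant $\gamma$ multiplies $\kappa$ by $\gamma^p$ and changes nothing else.

\begin{thm}\label{t:select}
Under Assumptions \ref{a:prior}, \ref{a:G} and \ref{a:symbol}, $\limsup\eps^p\calR_\eps\le W_\star$. Suppose that along some sequence $\eps\to0$, best fits $\nu_\eps$ converge weakly on $X$ to $\nu$. Then $\eps^p\calR_\eps\to W_\star$ along this sequence, and
\[
G(u)=y\quad\text{and}\quad W(u)=W_\star\qquad\text{for $\nu$-almost every $u$.}
\]
In particular, if $W$ has no minimizer on $\calM$, no sequence of best fits converges.
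\end{thm}

A limit of Gaussians is Gaussian. So $\nu$ is a point mass unless the set of minimizers contains a line.

\begin{thm}\label{t:global}
Let $\calH=L^2(\T)$ and $X=C(\T)$, with a prior as in Assumptions \ref{a:prior} and \ref{a:symbol}. Let $G(u)=\int_\T g(x,u(x))\,dx$, and assume:
\begin{itemize}
\item $g(x,v)\in\R^k$ and $\partial_vg$ are continuous, and $\partial_v^2g$ is bounded and uniformly continuous on $\T\times\R$.
\item $\calM$ is nonempty, and $G'$ is onto at each of its points.
\end{itemize}
Then $W(u)=\kappa\int|\partial_v^2g(x,u(x))|^p\,dx$, and
\[
\lim_{\eps\to0}\eps^p\calR_\eps=W_\star.
\]
If $u_\eps$ is drawn from a best fit, then $G(u_\eps)\to y$ and $W(u_\eps)\to W_\star$ in probability.
\end{thm}

\begin{cor}\label{c:overlap}
Suppose $W_\star>0$. In the setting of Theorem \ref{t:global}, or along a convergent sequence in Theorem \ref{t:select}, there is $c>0$ such that best fits satisfy
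\[
1-d_{\rm TV}(\nu_\eps,\mu_\eps)\le\exp(-c\eps^{-p})\quad\text{for small }\eps.
\]
\end{cor}

There is then a set $A$ with $\nu_\eps(A)+\mu_\eps(A^c)\le e^{-c\eps^{-p}}$. Any method that returns one of $N$ draws from $\nu_\eps$ therefore has total variation error at least $1-Ne^{-c\eps^{-p}}$. This covers importance resampling, and the independence sampler started from $\nu_\eps$. In contrast, rejection from the prior gives an exact sample after $1/Z_\eps\le K\eps^{-k}$ draws on average.

Mixtures are of little help. A mixture of $N$ Gaussians with weights $\alpha_i$ dominates $\alpha_i$ times its $i$th component, so its relative entropy is at least $\calR_\eps-\log N$.

\subsection{A Weyl Law}

Call a family of functions $w_\eps$ \emph{slowly varying} if it is bounded in $L^\infty$ and, for every $L$,
\[
\sup_{|z|\le L\eps^{1/(2s)}}\norm{w_\eps(\cdot+z)-w_\eps}_{L^2}\to0.
\]
Products of such families are slowly varying. Averaging over $z$ shows that, for each $\delta>0$, the $L^2$ mass of $w_\eps$ at frequencies above $\delta\eps^{-1/(2s)}$ tends to zero.

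\begin{prop}\label{p:weyl}
Let $C_0$ be as in Assumption \ref{a:symbol}. Suppose that $B$ is a fixed tuple with symbol $b$, or that $B$ is multiplication by a slowly varying $b=w_\eps$. Then
\[
\eps^p\Psi_\eps(B)-\kappa\iint|b|^p\,dx\,d\omega\to0.
\]
\end{prop}

\begin{proof}
We restrict to a band of frequencies, and compute moments there.
\begin{enumerate}[\upshape 1.]
\item For small $\eta>0$, let $\calH_\eta$ be spanned by the modes with $\eta^2\eps\le\lambda\le\eps/\eta$. Its dimension is $O(\eps^{-p})$. Let $A_l$ be the compression of $\eps^{-1}C_0^{1/2}B_lC_0^{1/2}$ to $\calH_\eta$. By \eqref{e:short}, $\Psi(A)\le\Psi_\eps(B)$.

For the converse, let $\Pi$ project onto the modes with $\lambda>\eps/\eta$. Its rank is at most $K\eta^p\eps^{-p}$. Let $S'$ be the minimizer for $\Psi(A)$ on $\calH_\eta$, and the identity on the modes with $\lambda<\eta^2\eps$. The two corresponding blocks of the covariance have Hilbert-Schmidt norms at most $K(\eps/\eta)^{1-p/2}$ and $K(\eta^2\eps)^{1-p/2}$. The second block therefore adds at most $K\eta^{1-p/2}\eps^{2-p}$ to $Q$. By Lemma \ref{l:stable}, $\eps^p|\Psi_\eps(B)-\Psi(A)|\to0$ as $\eta\to0$, uniformly in $\eps$.

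\item Let $\psi$ be continuous with compact support in $(0,\infty)$, and put $T=\psi(C_0/\eps)$. For slowly varying $w$, and uniformly over $\xi$ with $Te_\xi\ne0$,
\[
T(we_\xi)=\psi(\lambda(\xi)/\eps)\,we_\xi+o(1)\quad\text{in }L^2.
\]
We also have
\[
B_l(we_\xi)=b_l(\cdot,\xi/|\xi|)\,we_\xi+o(1).
\]
This is exact for multiplication operators. For fixed $B$ it holds uniformly for $w$ in a compact subset of $L^2$, by \eqref{e:symbol} and approximation of $w$ by trigonometric polynomials. Products of the functions $b_l(\cdot,\omega)$, with a given number of factors, form such a set. Iterating the two relations gives
\begin{equation}\label{e:moments}
\tr(B_{l_1}T\cdots B_{l_r}T)=\sum_\xi\psi(\lambda(\xi)/\eps)^r\int\prod_ib_{l_i}(x,\xi/|\xi|)\,dx+o(\eps^{-p}).
\end{equation}
The formula extends to $\psi(t)=t\,1_{[\eta^2,1/\eta]}(t)$. Indeed, a continuous approximation changes $T$ by a bounded operator whose rank is an arbitrarily small multiple of $\eps^{-p}$. For this $\psi$, the left side of \eqref{e:moments} is $\tr(A_{l_1}\cdots A_{l_r})$.

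\item The moment $\tau(\mathbf A^r)$ is a linear combination of these traces, with coefficients independent of the dimension. So, up to $o(\eps^{-p})$, it is the sum over the band and the integral over $x$ of the same moment for the scalar tuple $\eps^{-1}\lambda(\xi)b(x,\xi/|\xi|)$. For fixed $\eta$, $\norm{\mathbf A}$ is bounded. Approximating $\log(1+t^2)$ by polynomials and using Lemma \ref{l:free}, we get
\[
\Psi(A)=\sum_{\xi\text{ in the band}}\int F\big(\eps^{-1}\lambda(\xi)\,|b(x,\xi/|\xi|)|\big)\,dx+o(\eps^{-p}).
\]
After multiplication by $\eps^p$, this is a Riemann sum in the variable $\eps^{1/(2s)}\xi$. As $\eta\to0$, the corresponding integral tends to
\[
\int_{\R^n}\int F\big((2\pi|\xi|)^{-2s}|b|\big)\,dx\,d\xi=\kappa\iint|b|^p\,dx\,d\omega,
\]
uniformly over $b$ with a common bound.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Selection}

For a best fit $\nu_\eps$ and $t\in\{1,2\}$, put
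\[
Y_t=\eps^p\Big[D(S_\eps\wedge I)+\frac{\E^{\nu_\eps}|G-y|^2}{2t^2\eps^2}\Big].
\]
Then $Y_1\le\eps^pJ_\eps(\nu_\eps)$. The value $t=2$ is needed only for the corollary.

\begin{proof}[Proof of Theorem \ref{t:select}]
The upper bound follows from Theorem \ref{t:upper} and Proposition \ref{p:weyl}. It implies that $\calR(\nu_\eps\|\mu_0)=O(\eps^{-p})$ and $\E^{\nu_\eps}|G-y|^2\to0$. In particular $\nu(\calM)=1$.

By equicontinuity, $W$ is continuous, and $\eps^p\Psi_\eps(G''(u))\to W(u)$ uniformly on compact sets. A convergent sequence is tight, so for each $\delta>0$ there is a compact $\calK$ with $\nu_\eps(\calK)\ge1-\delta$. Theorem \ref{t:lower}, at noise level $t\eps$, gives
\[
\liminf t^pY_t\ge\E^\nu[\min(W,L)]-L\delta\quad\text{for every }L>0.
\]
Letting $\delta\to0$ and then $L\to\infty$, we obtain
\begin{equation}\label{e:Yt}
\liminf t^pY_t\ge\E^\nu W\ge W_\star.
\end{equation}
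For $t=1$, the upper bound forces equality throughout.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:global}]
All three assumptions hold, and $X$ itself is regular. Theorem \ref{t:select} supplies the upper bound, and hence $G(u_\eps)\to y$. Two steps remain.
\begin{enumerate}[\upshape 1.]
\item Since $(\sqrt\sigma-1)^2\le\sigma-1-\log\sigma$, we can write $u_\eps=u^0+h$ with $u^0\sim\mu_0$ and
\[
\E\norm h_{\calH^1}^2=\norm{m-m_0}^2_{\calH^1}+\tr(S_\eps^{1/2}-I)^2\le2\calR(\nu_\eps\|\mu_0)=O(\eps^{-p}).
\]
Outside an event of arbitrarily small probability, $u^0$ lies in a fixed compact subset of $X$ and $\norm h_{\calH^1}^2\le K\eps^{-p}$. Here $p=1/(2s)$. So, for $|z|\le L\eps^p$,
\[
\norm{h(\cdot+z)-h}_{L^2}^2\le K|z|^{2\min(s,1)}\eps^{-p}=O(\eps^{\min(1-p,p)}).
\]
By uniform continuity, $\partial_v^2g(\cdot,u_\eps)$ is slowly varying for every choice of such $u_\eps$. Proposition \ref{p:weyl} shows that $\eps^p\Psi_{t\eps}(G''(u_\eps))-t^{-p}W(u_\eps)\to0$ in probability. Both terms are bounded, so Theorem \ref{t:lower} yields
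\begin{equation}\label{e:Yt2}
t^pY_t\ge\E\,W(u_\eps)-o(1).
\end{equation}

\item We claim that $W(u)\ge W_\star-K|G(u)-y|$ whenever $|G(u)-y|$ is small. By the inverse function theorem, there are $\rho>0$ and a continuous family $v_z\in X$, $|z|\le\rho$, with $G(v_z)=y+z$. Put $\theta=2|G(u)-y|/\rho$, which we may assume lies in $(0,1)$. Let $\chi_j:\T\to[0,1]$ be continuous, and equal to the indicator of $\{jx\bmod1<\theta\}$ off a set of measure $1/j$. Put $u_{j,z}=(1-\chi_j)u+\chi_jv_z$. As $j\to\infty$, uniformly in $z$,
\[
\theta^{-1}\big(G(u_{j,z})-y\big)\to z+(\theta^{-1}-1)(G(u)-y).
\]
The last term has norm at most $\rho/2$. For large $j$, Brouwer's theorem therefore gives a $z$ with $u_{j,z}\in\calM$. Since $W(u_{j,z})\le W(u)+K(\theta+1/j)$, the claim follows.

Thus $(W_\star-W(u_\eps))_+\to0$ in mean. Together with \eqref{e:Yt2} and the upper bound, this gives $\eps^p\calR_\eps\to W_\star$ and $\E|W(u_\eps)-W_\star|\to0$.\qedhere
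\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:overlap}]
In both settings, \eqref{e:Yt} or \eqref{e:Yt2} gives $\liminf Y_2\ge W_\star/2$, while $Y_1\to W_\star$. Hence
\[
\eps^pD(S_\eps\wedge I)\ge Y_2-Y_1/4\ge W_\star/4-o(1).
\]
Let $\sigma_j$ be the eigenvalues of $S_\eps$. The Hellinger affinity of $\nu_\eps$ and $\mu_0$ is at most $\prod_j(2\sqrt{\sigma_j}/(1+\sigma_j))^{1/2}$, and each factor is at most one. On $(0,1]$, the function $\log\frac{1+\sigma}{2\sqrt\sigma}$ is at least a positive multiple of $\sigma-1-\log\sigma$. So the affinity is at most $e^{-2c\eps^{-p}}$ for some $c>0$. Since $\mu_\eps\le K\eps^{-k}\mu_0$, the affinity of $\nu_\eps$ and $\mu_\eps$ is at most $e^{-c\eps^{-p}}$. This affinity bounds $1-d_{\rm TV}$.
\end{proof}

\section{Examples}\label{s:examples}

In each example below, Lemma \ref{l:post} shows that the posterior converges weakly on $X$ for almost every datum.

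\subsection{Phase Separation}

In Theorem \ref{t:global}, take $G(u)=\int_\T\sin u$ and $y\in(0,1)$. We have $|\sin v|^p\ge\sin v$, with equality only when $\sin v\in\{0,1\}$. Approximating $\frac\pi2 1_{[0,y]}$ by elements of $\calM$ shows that $W_\star=\kappa y$. Hence
\[
\calR_\eps\sim\kappa y\,\eps^{-p},\qquad\int\big(|\sin u_\eps|^p-\sin u_\eps\big)\to0\quad\text{in probability}.
\]
Under the best fit, $\sin u$ is close to $1$ on a fraction $y$ of the circle and close to $0$ on the rest. No continuous path has these two phases exactly, so they are an artifact of the approximation. Corollary \ref{c:overlap} applies.

\subsection{Groundwater Flow}

The inverse problem of \cite[Section 6.1]{PSSW2} has $n=s=1$, with a prior on mean zero periodic functions. We take $X$ to be the continuous ones. Up to constants, the pressures observed at $0<x_1<\dots<x_k<1$ are
\[
G_l(u)=\int_0^{x_l}\rho_u,\qquad\rho_u=e^{-u}\Big/\int_0^1e^{-u}.
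\]
Let $0<y_1<\dots<y_k<1$, and put $a_l=1_{[0,x_l]}-G_l(u)$. The derivatives $G_l'(u)=-\rho_ua_l$ are linearly independent. Up to finite rank, $G_l''(u)$ is multiplication by $\rho_ua_l$. So our assumptions hold, and
\[
W(u)=\kappa\int_0^1\sqrt{\rho_u|a|}\;dx>0.
\]
The constraint $G=y$ fixes only the mass of $\rho_u$ between consecutive observation points. Concentrating these masses on short intervals shows that $W_\star=0$, and this value is not attained. By Theorem \ref{t:select}, no sequence of best fits converges weakly on $X$ as $\eps\to0$. This concerns the minimizer over all Gaussians. The computations in \cite{PSSW2} use a finite rank parameterization.

Theorem \ref{t:select} also applies in higher dimensions. Let $-\nabla\cdot(e^u\nabla q)=f$ on $\T^n$ and $G_l(u)=\int f_l\,q$, with $f$ and $f_l$ smooth and of mean zero. Let $q_l$ solve the same equation with source $f_l$. Take $X$ to be the closure of the smooth functions in $C^\alpha$, where $0<\alpha<\min(1,s-n/2)$. With $L_u=-\nabla\cdot e^u\nabla$,
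\[
\inner{G_l''(u)h}{h}=2\inner{\nabla\cdot(he^u\nabla q_l)}{L_u^{-1}\nabla\cdot(he^u\nabla q)}-\int h^2e^u\,\nabla q\cdot\nabla q_l.
\]
Schauder estimates for $\nabla q$ and $\nabla q_l$ give Assumption \ref{a:G}, provided that $y$ is an attained regular value. For smooth $u$, and then by continuity for all $u\in X$, the symbol is
\[
b_{u,l}(x,\omega)=e^u\big[2(\omega\cdot\nabla q)(\omega\cdot\nabla q_l)-\nabla q\cdot\nabla q_l\big].
\]

\subsection{Path Space Problems}

We now use the reference covariance of \cite{SW}, namely $C_0=(-d^2/dt^2)^{-1}$ on $L^2(0,1)$ with Dirichlet conditions. Then $p=1/2$ and $\calH^1=H^1_0$, and $X$ consists of the continuous paths that vanish at both ends. From here on, $\kappa$ is the constant \eqref{e:kappa} for $n=s=1$:
\[
\kappa=\frac1\pi\int_0^\infty F(x^{-2})\,dx=\frac{\Gamma(3/4)}{2\sqrt\pi\,\Gamma(9/4)}\approx0.305.
\]
Let $G(u)=\int_0^1g(u(t))\,dt$, with $g$ scalar. For $\nu=N(m,C)$, write $c(t)$ for the variance of $u(t)$. Lemma \ref{l:chaos} gives
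\begin{equation}\label{e:direct}
J_\eps(\nu)\ge\tfrac12\norm{m-m_0}^2_{\calH^1}+\Psi_\eps(w),\qquad w(t)=\E^\nu g''(u(t)).
\end{equation}
By \eqref{e:sumF}, $\Psi_\eps(w)$ is increasing in $w\ge0$. Our two observations have unbounded $g''$, so we need a Weyl law with an error bound.

\begin{lem}\label{l:prufer}
Let $w>0$ be absolutely continuous on $[0,1]$, and let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $\eps^{-1}C_0^{1/2}wC_0^{1/2}$. Put $I=\eps^{-1/2}\int\sqrt w$ and $N=1+\int|w'|/w$. Then
\[
|\Psi_\eps(w)-\kappa I|\le KN\log\Big(2+\eps^{-1}\!\int w\Big),\qquad\sum_j\min(1,a_j)\le K(I+N).
\]
\end{lem}

\begin{proof}
The $j$th Dirichlet eigenfunction solves $\phi''+\gamma^2\phi=0$, with $\gamma^2=w/(\eps a_j)$. Its Pr\"ufer angle, defined by $\tan\vartheta=\gamma\phi/\phi'$, runs from $0$ to $j\pi$ and obeys $\vartheta'=\gamma+(\gamma'/\gamma)\sin\vartheta\cos\vartheta$. Hence
\[
\big|j-I/(\pi\sqrt{a_j})\big|\le N.
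\]
Both $a_1$ and $I^2$ are at most $\eps^{-1}\int w$. Also, $F$ is increasing with $F(a)\le\frac14\log(1+a^2)$. Both claims now follow by comparing the sums with integrals, treating the terms $j\le N+1$ separately.
\end{proof}

\begin{lem}\label{l:trace}
Suppose that $w=w_\eps\ge0$ has bounded integral, $D(S)=O(\eps^{-1/2})$ and $Q(w,S)=O(\eps^{3/2})$. Then $\int wc\to0$.
\end{lem}

\begin{proof}
The integral is the trace of $w^{1/2}Cw^{1/2}$. The $r$ largest eigenvalues of this operator sum to at most $\sqrt{rQ(w,S)}$. We have $C\le\norm SC_0$, with $\norm S=O(\eps^{-1/2})$. After its first $r$ modes are removed, $C_0$ has a kernel bounded by $1/r$. So the remaining eigenvalues sum to $O(\eps^{-1/2}/r)$. Take $r=\lceil1/\eps\rceil$.
\end{proof}

\subsubsection{Quartic Observation}

We first observe the integral of the convex potential considered in \cite{SW}.

\begin{thm}\label{t:quartic}
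Let $g(v)=\frac12v^2+\frac14v^4$, $y>0$ and $m_0\in H^1_0$. Then $\calR_\eps\sim\kappa\eps^{-1/2}$, and best fits satisfy $\E^{\nu_\eps}\norm u_{L^2}^2\to0$.
\end{thm}

The limit $\delta_0$ depends neither on the datum nor on the prior mean, and it is not supported on $\calM$.

\begin{proof}
Narrow tent functions $u\in\calM$ make $\int\sqrt{1+3u^2}$ arbitrarily close to $1$. So Theorem \ref{t:upper} and Lemma \ref{l:prufer} give $\limsup\eps^{1/2}J_\eps(\nu_\eps)\le\kappa$.

It follows that the mean $m$ of a best fit has $\norm{m'}_{L^2}=O(\eps^{-1/4})$, and that $G(m)\le\E^{\nu_\eps}G\to y$. In \eqref{e:direct} we have $w\ge1+3m^2$. Applying Lemma \ref{l:prufer} to $1+3m^2$ yields
\[
\eps^{1/2}J_\eps(\nu_\eps)\ge\kappa\int\sqrt{1+3m^2}-o(1).
\]
This proves the first claim, and shows that $m\to0$ in measure. As $m$ is bounded in $L^4$, it tends to zero in $L^2$.

Finally, $Q(w,S)=\iint w(t)w(t')C(t,t')^2\,dt\,dt'$, so $Q(1,S)\le Q(w,S)=O(\eps^{3/2})$. Lemma \ref{l:trace} gives $\tr C\to0$.
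\end{proof}

\subsubsection{Exponential Observation}

Now let $G(u)=\int_0^1e^u$. This is the pressure drop needed to drive a unit flux through a medium of permeability $e^{-u}$.

\begin{thm}\label{t:spike}
Let $g(v)=e^v$, $y>0$ and $m_0=0$. Put
\[
L=\Big(\frac{32\pi\eps}{\kappa^2y}\Big)^{1/3}.
\]
Then $\calR_\eps\sim12\pi/L$. Let $m_\eps$ be the mean of a best fit, and let $t_\eps$ be a point where it is maximal. With $e^{m_\eps}$ extended by zero outside $[0,1]$,
\begin{equation}\label{e:profile}
L\,e^{m_\eps(t_\eps+Lx)}\to\frac{2y}{\pi(1+x^2)^2}\quad\text{in }L^1(\R).
\end{equation}
Moreover, $\int_0^1m_\eps\le-\frac13\log\eps^{-1}+K$.
\end{thm}

The best fit thus explains the measurement by one thin barrier in a medium that is otherwise almost perfectly permeable.

\begin{proof}
Put $\beta=\kappa\eps^{-1/2}$ and $h_\star=\sqrt{2y/(\pi L)}$, so that $\beta h_\star L^2=8$. We compare $J_\eps$ with
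\[
\calE(v)=\int_0^1\big(\tfrac12v'^2+\beta e^{v/2}\big)\,dt.
\]
\begin{enumerate}[\upshape 1.]
\item \emph{A trial path.} On $\R$, the function $v_0=2\log h_\star-2\log(1+(t-\frac12)^2/L^2)$ satisfies
\[
\int e^{v_0}=y,\qquad\tfrac12\int v_0'^2=4\pi/L,\qquad\beta\int e^{v_0/2}=8\pi/L.
\]
To meet the boundary conditions, take its maximum with $-4\log(1+\eps^{-1/4}\min(t,1-t))$. This adds $O(\eps^{-1/4})$ to $\calE$ and changes the mass by $o(1)$. Fix $\chi\in H^1_0$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$. Adding an $o(1)$ multiple of $\chi$, we obtain $v\in H^1_0$ with $\int e^v=y$ and $\calE(v)\le(12\pi+o(1))/L$.

\item \emph{A trial Gaussian.} Put $w=e^v$, and let $S$ be the diagonal operator that attains \eqref{e:sumF}. Its eigenvalues solve $\sigma_j+a_j^2\sigma_j^2=1$, so $a_j\sigma_j\le\min(1,a_j)$. Squeeze $S$ with
\[
P=\eps^{-1/3}C_0+\eps^{-2}f\otimes f,\qquad f=C_0^{1/2}w.
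\]
This costs $O(\eps^{-1/6})$ in $D$. By \eqref{e:squeeze} and Lemma \ref{l:prufer}, the new covariance satisfies
\[
\inner{Cw}w\le\eps^2,\qquad\norm{w^{1/2}Cw^{1/2}}\le\eps,\qquad\int wc=O(\eps^{2/3}).
\]
Also $\sup c\le\sum_j2/(\pi^2j^2+\eps^{-1/3})\to0$.

Let $\nu=N(v+a\chi,C)$, so that $\tilde w=\E^\nu e^u=we^{a\chi+c/2}$. Choose $a=O(\eps^{2/3})$ such that $\int\tilde w=y$. Then
\[
\inner{C\tilde w}{\tilde w}\le2\eps^2+K\eps\int w(a^2+c^2)=o(\eps^{5/3}).
\]
Consequently,
\[
\begin{split}
\E^\nu|G-y|^2&=\iint\tilde w(t)\tilde w(t')\big(e^{C(t,t')}-1\big)\,dt\,dt'\\
&\le o(\eps^{5/3})+(\tfrac12+o(1))Q(w,S).
\end{split}
\]
With Lemma \ref{l:prufer}, this gives $J_\eps(\nu)\le\calE(v)+o(1/L)\le(12\pi+o(1))/L$.

\item \emph{Reduction for a best fit.} Now let $\nu_\eps=N(m,C)$ be a best fit, so that $J_\eps(\nu_\eps)=O(\eps^{-1/3})$. In \eqref{e:direct} we have $w=e^{m+c/2}$, and $\int w\to y$. By Lemma \ref{l:trace}, $\int wc\to0$, and hence $\int e^m\to y$. Since $w\ge e^m$ and $\norm{m'}_{L^2}=O(\eps^{-1/6})$, Lemma \ref{l:prufer} gives
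\[
J_\eps(\nu_\eps)\ge\calE(m)-o(1/L).
\]
In particular $\int e^{m/2}=O(\eps^{1/6})$. Jensen's inequality gives the last claim of the theorem. We also see that $h=\max e^{m/2}$ tends to infinity.

\item \emph{The lower bound.} Put $U(r)=\beta(e^{r/2}-e^r/h)$, which is nonnegative on the range of $m$. Completing the square on each side of $t_\eps$,
\begin{equation}\label{e:square}
\begin{split}
\calE(m)&=\frac\beta h\int e^m+2\int_0^{2\log h}\sqrt{2U(r)}\,dr\\
&\quad+\frac12\int_0^1\Big(m'+\operatorname{sgn}(t-t_\eps)\sqrt{2U(m)}\Big)^2dt.
\end{split}
\end{equation}
The second term equals $4\sqrt{2\beta h}\int_{1/h}^1\sqrt{1/z-1}\,dz$, and this integral tends to $\pi/2$. So the first two terms add up to
\[
(1+o(1))\frac{4\pi}L\Big(\frac{h_\star}h+2\sqrt{\frac h{h_\star}}\Big).
\]
The bracket is at least $3$, with equality only at $h=h_\star$. Combined with Step 2, this proves $\calR_\eps\sim12\pi/L$. It also shows that $h/h_\star\to1$, and that the last term of \eqref{e:square} is $o(1/L)$.

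\item \emph{The profile.} Put $\phi_\eps(x)=m(t_\eps+Lx)-2\log h$. Then $\phi_\eps\le\phi_\eps(0)=0$, and $\phi_\eps'$ is bounded in $L^2$. At the two ends of its domain, $\phi_\eps$ tends to $-\infty$, so the domains exhaust $\R$. Every sequence therefore has a subsequence that converges locally uniformly. By Step 4, the limit $\phi$ solves
\[
\phi'=-4\operatorname{sgn}(x)\sqrt{z(1-z)},\qquad z=e^{\phi/2}.
\]
Hence $z=(1+\operatorname{dist}(x,A)^2)^{-1}$ for a closed interval $A\ni0$, possibly unbounded.

But $\int e^{\phi_\eps}=\int e^m/(h^2L)\to\pi/2$, while $\int z^2=\pi/2+|A|$. Fatou's lemma forces $A=\{0\}$. The masses then converge, and Scheff\'e's lemma gives \eqref{e:profile}.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}\label{s:disc}

For the underdetermined problems treated here, the small noise behavior of the best fit Gaussian is governed by the curvature of the forward map. Its variance may vanish while the posterior converges, and it may display phases or spikes that the posterior does not have. These are properties of the exact minimizer, so a better optimization algorithm cannot remove them.

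The results are asymptotic, and the most dramatic effects may require very small noise. In Theorem \ref{t:spike} with $y=1$, the leading cost $12\pi/L$ of the spike falls below the leading cost $\kappa\eps^{-1/2}$ of the flat path only near $\eps=3\times10^{-7}$. Nothing here contradicts good performance at moderate noise. Also, Corollary \ref{c:overlap} concerns methods that select among draws from the best fit. We have not bounded the mixing time of local Metropolis chains that are preconditioned by it.

Theorem \ref{t:select} identifies the possible limits, but it does not assert that any exist. Without compactness, we determine the leading term of $\calR_\eps$ only in one space dimension. For groundwater flow in higher dimensions, we do not know whether $W$ attains its infimum, or what microstructure the best fit forms if it does not.

\end{document}
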